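# Short Proofs for Adam at the Edge of Stability: Feedback, Potentials, and Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong and Yang (2026) proved that, on diagonal quadratics, Adam with momentum pushes its active curvature toward the stability threshold from both sides. We give a shorter, self-contained proof of this theorem at full strength. The main new tool is a one-step inequality for the second moment. It yields a potential that is verified in three elementary cases. The potential works whenever $36(1-\beta_2)\le\beta_1\beta_2$, whereas the original one was verified at a single parameter pair. We also reprove their rank-one theorem from one energy identity, with a larger cutoff and a weaker hypothesis.

## 1 Introduction

Adam (Kingma and Ba, 2015) divides a momentum step by the square root of a running second moment. In full-batch training, the preconditioned curvature tends to settle near the largest value at which the linearized method is stable. This *edge of stability* was documented for gradient descent by Cohen et al. (2021) and for adaptive methods by Cohen et al. (2022).

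Fong and Yang (2026), cited below as FY, explain the effect on quadratics through the *active curvature*, normalized so that the threshold is $2$. Their central result is Theorem 3.4, on diagonal quadratics. At the default parameters, it says that the active curvature cannot remain above $2+\delta$ unless the iterates converge. In dimension two, it also cannot remain below $1.9$.

The hardest part of their proof is a potential inequality, established in six steps with determinant factorizations and numerical estimates. We know of no other proof. This raises a question: *which property of the second moment makes such a potential exist?*

Our answer is the inequality
$$(s^2-y^2)(\ell^2-s^2)\le s^2(\ell-y)^2,$$
whose two sides differ by $(s^2-\ell y)^2$. Here $y$ is the position, $s^2$ is the second moment, and $\ell$ is free. A changing preconditioner produces an error of the form (relative change of curvature)$\,\times\,\ell^2$. The inequality bounds this error by a telescoping term plus a multiple of $(1-\beta_2)(\ell-y)^2$. It treats rising and falling curvature, and small and large changes, in the same way.

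The paper makes two contributions.

- **Diagonal quadratics.** We prove both parts of FY's Theorem 3.4, with a cutoff at least as large as theirs for every parameter pair they allow. The supercritical part has a new potential and a new proof, and boundedness takes one paragraph. The subcritical part keeps FY's energy and estimates, which we rederive, and ends with a single $\limsup$.
- **Rank-one quadratics.** We prove FY's Theorem 3.3 with a scalar identity in place of their matrix inequality. The hypothesis $\beta_2>\beta_1^2$ is relaxed to $\beta_2>\beta_1^4$.

## 2 Setup and normalized curvature

**Adam.** Let $f(x)=\frac12x^\top Hx$ and $g_t=Hx_t$. Fix $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$. Starting from $(x_0,m_0,v_0)$ with $v_0\ge0$, Adam without bias correction computes
$$m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)\,g_t\odot g_t,\qquad x_{t+1}=x_t-\eta D_t^{-1}m_{t+1},$$
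where $D_t=\operatorname{diag}(\sqrt{v_{t+1}}+\varepsilon)$. We abbreviate
$$\beta=\beta_1,\qquad \sigma=\sqrt{\beta_2},\qquad \nu=1-\beta_2,\qquad c=\frac{1-\beta}{1+\beta}.$$

**Active curvature.** For $g_t\ne0$, FY's active curvature is
$$W_t=c\eta\,\frac{g_t^\top D_t^{-1}HD_t^{-1}g_t}{g_t^\top D_t^{-1}g_t}.$$

**Scalar dynamics.** Both models below reduce to
$$\mu_{t+1}=\beta\mu_t+(1+\beta)y_t,\qquad s_{t+1}^2=\beta_2s_t^2+\nu y_t^2,\qquad y_{t+1}=y_t-w_{t+1}\mu_{t+1}.\tag{1}$$
Here $s_t\ge0$, and the curvature $w_t$ is a positive decreasing function of $s_t$. Following FY, we put $h_t=y_t+\mu_t$.

## 3 The second moment returns the curvature to the edge

Section 3.1 treats rank one, where there is only one curvature to follow. Section 3.2 states the main theorem. Its proof, in Appendices B and D, does not use the rank-one result.

### 3.1 Rank one: an exact energy identity

**Reduction.** Let $H=\lambda uu^\top$ with $\lambda>0$ and $\|u\|=1$. Assume that $m_0\in\operatorname{span}\{u\}$ and $v_0=\lambda^2s_0^2\,u\odot u$, which includes $m_0=v_0=0$. Every gradient is a multiple of $u$, so $m_t=c\lambda\mu_tu$ and $v_t=\lambda^2s_t^2\,u\odot u$ for all $t$. With $y_t=u^\top x_t$, we obtain (1), where
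$$w_t=F(s_t),\qquad F(s)=c\eta\lambda\sum_i\frac{u_i^2}{\lambda|u_i|s+\varepsilon},\qquad W_t=w_{t+1}.$$
Assume that $w_{\max}:=F(0)>2$. For $0<\rho<\sigma$, define
$$\chi=(1-\sigma)\Bigl(1-\frac2{w_{\max}}\Bigr),\qquad \overline W(\rho)=\frac{2}{1+\rho\chi/(\sigma-\rho)}\in(0,2).$$

**Theorem 3.1 (Rank-one quadratics).**

1. **Subcritical.** Let $\beta_2>\beta_1^4$ and $b<\overline W(\beta_1^2)$. Then $w_t>b$ infinitely often.
2. **Supercritical, aligned.** Let $y_Th_T>0$ and $w_T\ge2+\delta$, where $\delta>0$. Put $A=(1+\delta)^2$ and $s_\delta=F^{-1}(2+\delta)$. Then $w_{T+n}<2+\delta$ for some $n$ with
$$1\le n\le1+\left\lfloor\frac{\log\bigl(1+(A-\beta_2)s_\delta^2/(\nu y_T^2)\bigr)}{\log A}\right\rfloor.$$
3. **Supercritical, misaligned.** If $w_t>2$ and $y_th_t<0$ for all $t\ge T$, then $|y_{t+1}|<|y_t|/(w_{t+1}-1)$ for all $t\ge T$. For every $s_0>0$ with $w_0>2$, some trajectory satisfies $y_th_t<0$ and $w_t\ge w_0$ at all times.

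FY's cutoff is $\overline W(\beta_1)$, which is smaller because $\overline W$ is decreasing. At $(\beta_1,\beta_2)=(0.9,0.999)$ with $w_{\max}$ large, the cutoff rises from about $1.991$ to about $1.996$. The proof is in Appendix C.

### 3.2 Diagonal quadratics: the main theorem

**Reduction.** Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$, with $w_{i,\max}:=c\eta\lambda_i/\varepsilon>2$ for all $i$. Set
$$y_{i,t}=\frac{x_{i,t}}{c\eta},\qquad \mu_{i,t}=\frac{m_{i,t}}{c^2\eta\lambda_i},\qquad s_{i,t}=\frac{\sqrt{v_{i,t}}}{c\eta\lambda_i}.$$
Each coordinate then follows (1). Omitting its index, we have
$$w_t=\frac1{s_t+\bar\varepsilon},\qquad \bar\varepsilon=\frac1{w_{\max}}\in\bigl(0,\tfrac12\bigr).\tag{2}$$
The active curvature is a weighted mean of the $w_{i,t+1}$. For every $q$,
$$(W_t-q)\sum_i\lambda_iw_{i,t+1}y_{i,t}^2=\sum_i\lambda_iw_{i,t+1}(w_{i,t+1}-q)y_{i,t}^2.\tag{3}$$

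**Potentials.** We say that $(\beta_1,\beta_2)$ *admits a potential* if every trajectory of (1)–(2) has a real sequence $\Phi_t$ and a constant $C$ such that, for all large $t$,
$$\Phi_t\le C(1+y_t^2),\qquad \Phi_{t+1}-\Phi_t\ge w_{t+1}(w_{t+1}-2)\,y_t^2.\tag{4}$$
Every potential in the sense of FY's Definition H.1 has these properties.

**Theorem 3.2 (Diagonal quadratics).** Suppose that $x_t\ne0$ for all $t$.

1. **Supercritical.** Let $(\beta_1,\beta_2)$ admit a potential. This is true whenever
$$36(1-\beta_2)\le\beta_1\beta_2,\tag{5}$$
and in particular at $(0.9,0.999)$. If $W_t\ge2+\delta$ eventually, for some $\delta>0$, then $\sum_t\|x_t\|^2<\infty$, so $x_t\to0$ and $w_{i,t}\to w_{i,\max}$. Thus $\liminf_tW_t\le2$ unless $x_t\to0$.
2. **Subcritical, dimension two.** Let $d=2$. Then $\limsup_tW_t\ge W_*(\beta_1,\beta_2)$, where $W_*\in(0,2)$ is defined in Appendix D.2.1. For all $\beta_1^2<\beta_2<1$, this cutoff is at least FY's explicit cutoff $\overline W_{\rm diag}$. Moreover, $W_*(0.9,0.999)\ge1.9$.

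Our potential is zero when the curvature is at most $1$. This choice is possible because the curvature cannot fall in one step from above $1$ to below $1/(1+\beta)$. FY use the weaker bound $c$, which is $1/19$ rather than $10/19$ at the default parameters. With the sharper bound, the crossings of level $1$ need no analysis of quadratic forms. All steps above level $1$ are then handled together by the inequality from the introduction.

## 4 Conclusion

On diagonal quadratics, the restoring effect above the edge follows from one inequality for the second moment. It holds for every $\beta_1\in(0,1)$ once $\beta_2$ is close enough to $1$. We have not settled whether a potential exists for all parameters, or what the best subcritical cutoff is in higher dimensions. FY's theorems for $\beta_1=0$ are outside the scope of this paper.

## AI disclosure

This paper was written by an AI system. None of its proofs relies on a computer calculation.

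## A Related work

**Adam near the edge.** Bock and Weiß (2019) found limit cycles of Adam on quadratics. Regis and Chewi (2026) model its oscillations in continuous time, and Tang et al. (2026) study how loss spikes depend on $(\beta_1,\beta_2)$. A priori bounds on strongly convex problems appear in Dereich et al. (2025, 2026).

**What we take from FY.** The coordinate $h_t$ and the plan of summing coordinate potentials are theirs. Their potential also changes form at curvature $1$ and has a second-moment correction. Ours shares its leading quadratic part, and (13) below is equivalent to their edge identity (Lemma H.4). Our Lemma D.2 adapts their momentum-free Lemma E.4 to positive momentum. The form $M_w$, the clipped energy, and the decay, reset and window estimates come from their Lemmas H.7–H.9. We prove all of these facts where we use them.

**Classical tools.** A potential is, up to sign, a storage function in the sense of Willems (1972). The rank-one energy is a discrete analogue of the Sonin–Pólya function (Szegő, 1975, §7.31). The form $M_w$ is a Turán determinant, a standard tool for three-term recurrences; see Świderski and Trojan (2019). The existence proof in Appendix C is a standard shooting argument.

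## B Additional preliminaries

Within one step we write $y,\mu,h,s$ for the values at time $t$, and use primes for time $t+1$. We also write $y_-=y_{t-1}$, $p=w_t$ and $w=w_{t+1}$. For $z=(y,h)^\top$, the recursion (1) gives $\mu'=y+\beta h$ and
$$z'=\mathcal A(w)z,\qquad \mathcal A(w)=\begin{pmatrix}1-w&-\beta w\\2-w&\beta(1-w)\end{pmatrix}.\tag{6}$$
The preceding position update gives
$$y_-=y+p\mu,\qquad h=\Bigl(1-\frac1p\Bigr)y+\frac1p\,y_-.\tag{7}$$
Since $s'\ge\sigma s$, the diagonal model (2) obeys the speed bound
$$w_t\ge\sigma w_{t+1}.\tag{8}$$

Define
$$M_w(z)=\frac{\mu'^2+\beta\mu^2}{1+\beta}+(w-1)\mu\mu'=(2-w)y^2+(1-\beta)(w-1)yh+\beta wh^2.\tag{9}$$
Since $\beta(1+c)^2=1-c^2$, its value at $w=c^2$ is the positive definite form
$$B(z):=M_{c^2}(z)=y^2+\beta(c\mu-y)^2.$$

**Lemma B.1 (Contraction at fixed curvature).** For every $w$, we have $M_w(\mathcal A(w)z)=\beta M_w(z)$. For $0\le w\le c^2$, we have $B(\mathcal A(w)z)\le(1-\kappa w)B(z)$, where $\kappa=(1-\beta)/c^2$.

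*Proof.* The next momentum $\mu''=y'+\beta h'$ satisfies $\mu''+\beta\mu=(1+\beta)(1-w)\mu'$. Substituting this in (9) gives
$$(1+\beta)M_w(z)=\mu'^2-\mu\mu'',\qquad (1+\beta)M_w(z')=\beta(\mu'^2-\mu\mu'').$$
The function $w\mapsto B(\mathcal A(w)z)$ is convex, and it equals $\beta B(z)$ at $w=c^2$. At $w=0$ it is at most $B(z)$, because $\mathcal A(0)$ fixes $y$ and multiplies $c\mu-y$ by $\beta$. Interpolating gives the second claim. ∎

**Lemma B.2 (Boundedness).** Every trajectory of (1)–(2) is bounded, and $\inf_tw_t>0$.

*Proof.* A step with $w\le c^2$ does not increase $B$. Consider a step with $w>c^2$ and $t\ge1$. Then $\nu(y^2+\beta_2y_-^2)\le s'^2<c^{-4}$, and $p>\sigma c^2$ by (8). So (7) bounds $z$ by a constant. Since $w\le1/\bar\varepsilon$, (6) gives $B(z')\le C$, with $C$ independent of $t$. Hence $B(z_t)\le\max\{B(z_1),C\}$ for all $t\ge1$. Finally, $s_t^2\le\max\{s_0^2,\sup_\tau y_\tau^2\}$. ∎

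## C Proof of Theorem 3.1

**Subcritical regime.** Squaring the two rows of (6) gives
$$(2-w)y'^2+wh'^2=(2-w)y^2+\beta^2wh^2.$$
Suppose that $w_t\le b$ for all large $t$. Put $\theta_t=w_t/(2-w_t)$ and $\Psi_t=y_t^2+\theta_th_t^2$. The identity becomes
$$\Psi_{t+1}=\Psi_t-(\theta_t-\beta^2\theta_{t+1})h_t^2.\tag{10}$$
Up to a constant factor, $1/F$ is a weighted harmonic mean of positive affine functions, so it is concave. It is also increasing. Thus $s_{t+1}\ge\sigma s_t$ gives $1/w_{t+1}\ge\sigma/w_t+(1-\sigma)/w_{\max}$. Equivalently, $1/\theta_{t+1}\ge\sigma/\theta_t-\chi$, and therefore
$$\frac{\beta^2\theta_{t+1}}{\theta_t}\le\frac{\beta^2}{\sigma}\Bigl(1+\frac{\chi b}{2-b}\Bigr)<1.$$
The last inequality is a restatement of $b<\overline W(\beta^2)$.

So $\Psi_t$ is eventually nonincreasing. Hence $y_t$ and $s_t$ are bounded, and $\theta_t$ is bounded away from zero for large $t$. Summing (10) gives $h_t\to0$. The second row of (6), with $2-w\ge2-b$, then gives $y_t\to0$. Thus $s_t\to0$ and $w_t\to w_{\max}>2$, a contradiction.

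**Aligned regime.** For $w>2$, every entry of $\mathcal A(w)$ is negative. So $yh>0$ implies $y'h'>0$ and $|y'|\ge(w-1)|y|$. If $w_{T+1},\dots,w_{T+n}\ge2+\delta$, it follows that
$$s_\delta^2\ge s_{T+n}^2\ge\nu y_T^2\sum_{j=0}^{n-1}\beta_2^{\,n-1-j}A^j\ge\nu y_T^2\,\frac{A^n-1}{A-\beta_2}.$$
This is impossible when $n$ equals the stated upper bound.

**Misaligned regime.** By (7), $y=(1-w)y'+wh'$. If $w>2$ and $y'h'<0$, the two terms have the same sign, so $|y|>(w-1)|y'|$.

For existence, set $y_0=s_0$ and run (1) with the modified curvature $\max\{F(s_t),w_0\}>2$. The vectors $(-1)^tz_t$ depend continuously on $h_0$. They evolve by invertible matrices with positive entries.

Let $U_+$ and $U_-$ be the sets of $h_0$ for which these vectors enter the open positive and the open negative quadrant, respectively. Both sets are open, and they are disjoint because the quadrants are invariant. Both are nonempty: take $h_0\to\pm\infty$ in the first step, whose curvature does not depend on $h_0$. Since $\mathbb R$ is connected, some $h_0$ lies in neither set.

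For this $h_0$ we have $y_th_t<0$ at all times, since a nonzero vector in either closed quadrant moves into its interior. Hence $|y_t|$ decreases, so $s_t\le s_0$ and $F(s_t)\ge w_0$. The modification is therefore never active. ∎

## D Proof of Theorem 3.2

By Lemma B.2, all coordinates are bounded and $\alpha:=\inf_{i,t}w_{i,t}>0$. Note also that $x_t\to0$ implies $s_{i,t}\to0$, and hence $w_{i,t}\to w_{i,\max}$.

### D.1 Proof of the supercritical regime

#### D.1.1 Main argument

Let $\Phi_{i,t}$ be a potential for coordinate $i$. If $W_t\ge2+\delta$ eventually, then (3) and (4) give, for large $t$,
$$\sum_i\lambda_i(\Phi_{i,t+1}-\Phi_{i,t})\ge(W_t-2)\sum_i\lambda_iw_{i,t+1}y_{i,t}^2\ge\delta\alpha\sum_i\lambda_iy_{i,t}^2.$$
The potentials are bounded above, so summing over $t$ gives $\sum_t\|x_t\|^2<\infty$. It remains to construct a potential under (5).

#### D.1.2 Lemmas for the potential

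Put
$$\Gamma(s)=\int_s^{1-\bar\varepsilon}\frac{r^2}{r+\bar\varepsilon}\,dr.$$
If $w_t>1$, then $0\le\Gamma(s_t)\le\frac12$. If $w_t\le1$, then $\Gamma(s_t)\le0$.

**Lemma D.1 (Feedback inequality).** At every step, and for every real $\ell$,
$$\Gamma(s')-\Gamma(s)\ge\Bigl(\frac wp-1\Bigr)\ell^2-\frac\nu{\beta_2}(\ell-y)^2.$$

*Proof.* We may assume $s\ne s'$. By (2), $w/p-1=w(s-s')$. The integrand of $\Gamma$ is increasing, so for either order of $s$ and $s'$,
$$\Gamma(s')-\Gamma(s)\ge(s-s')\,ws'^2=\Bigl(\frac wp-1\Bigr)s'^2.$$
By (1), $\beta_2(s^2-s'^2)=\nu(s'^2-y^2)$. Therefore
$$\Bigl(\frac wp-1\Bigr)(\ell^2-s'^2)=\frac\nu{\beta_2}\,\frac{w}{s+s'}\,(s'^2-y^2)(\ell^2-s'^2).$$
The last two factors have product $s'^2(\ell-y)^2-(s'^2-\ell y)^2\le s'^2(\ell-y)^2$. Since $ws'^2/(s+s')\le ws'\le1$, the claim follows. ∎

**Lemma D.2 (Limited drop).** Let $\beta_2^2\ge\frac12$ and $t\ge2$. If $p>1$, then $w\ge1/(1+\beta)$.

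*Proof.* Eliminating the momentum from (1) gives
$$y_t=(b-a)y_{t-1}-b\,y_{t-2},\qquad a=(1+\beta)p-1>\beta,\qquad 0<b=\frac{\beta p}{w_{t-1}}\le\frac\beta\sigma.$$
The hypothesis on $\beta_2$ implies $b\le2a$ and $b^2/\beta_2\le2a$. Since $s^2\ge\nu(y_{t-1}^2+\beta_2y_{t-2}^2)$, Cauchy–Schwarz gives
$$\nu y_t^2\le\bigl((b-a)^2+b^2/\beta_2\bigr)s^2\le(a^2+2a)s^2.$$
Thus $s'\le(1+a)s$, and $1/w=s'+\bar\varepsilon\le(1+a)/p=1+\beta$. ∎

Now let $\gamma=\beta/(1+\beta)<\frac12$ and $k=\beta\gamma/3$. Define
$$\Phi_t=\begin{cases}0,&w_t\le1,\\[2pt](1-\gamma)y_t^2-\gamma y_{t-1}^2+kh_t^2+4\gamma\,\Gamma(s_t),&w_t>1.\end{cases}\tag{11}$$

**Lemma D.3 (Potential inequality).** Under (5), we have $\Phi_t\le1+y_t^2$ for $t\ge1$, and $\Phi_{t+1}-\Phi_t\ge w(w-2)y^2$ for $t\ge2$.

*Proof.* Condition (5) gives $\beta_2>36/37$ and $4\gamma\nu/\beta_2\le k/3$. Also, $\beta-\gamma=3k$.

If $p>1$, then (7) expresses $h$ as a convex combination of $y$ and $y_-$, so $h^2\le y^2+y_-^2$. Since $k\le\gamma$,
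$$\Phi_t\le(1-\gamma+k)y^2+4\gamma\,\Gamma(s)\le y^2+1.\tag{12}$$
This proves the upper bound. The growth bound has three cases.

*Case 1: $p\le1$.* Here $\Phi_t=0$. If $w\le1$, then $\Phi_{t+1}=0\ge w(w-2)y^2$. Otherwise $1<w\le1/\sigma<\frac32$. Then $w(2-w)>\frac34>\gamma$, so $\Phi_{t+1}\ge-\gamma y^2\ge w(w-2)y^2$.

*Case 2: $p>1\ge w$.* Here $\Phi_{t+1}=0$ and $\Gamma(s')\le0$. Lemma D.1 with $\ell=0$ gives $4\gamma\,\Gamma(s)\le ky^2/3$. Lemma D.2 gives $0\le1-w\le\gamma$. Using (12) and $4k/3\le\gamma(1-\gamma)$, we obtain
$$\Phi_t\le\bigl(1-\gamma+\tfrac43k\bigr)y^2\le(1-\gamma^2)y^2\le w(2-w)y^2.$$

*Case 3: $p,w>1$.* Put $\hat y=y+w\mu=(1-w)y+wh$. This would equal $y_-$ if the curvature had not changed. Since $y'=(1-w)y-\beta wh$, the cross terms cancel in
$$(1-\gamma)y'^2+\gamma\hat y^2=(1-w)^2y^2+\beta w^2h^2.\tag{13}$$
Consequently,
$$\Phi_{t+1}-\Phi_t-w(w-2)y^2=\beta w^2h^2+k(h'^2-h^2)+4\gamma\bigl(\Gamma(s')-\Gamma(s)\bigr)-\gamma(\hat y^2-y_-^2).\tag{14}$$

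Let $\xi=y+\hat y$. We claim that some $\ell$ between $-w\mu/2=y-\xi/2$ and $-\hat y=y-\xi$ satisfies
$$\hat y^2-y_-^2\le4\Bigl(\frac wp-1\Bigr)\ell^2+h^2.\tag{15}$$

- If $\mu\hat y<0$, the two endpoints have opposite signs, and we take $\ell=0$. The identity $h=\hat y-(w-1)\mu$ gives $\hat y^2\le h^2$.
- If $\mu\hat y\ge0$, we take the geometric mean of the endpoints with their common sign, so that $\ell^2=w\mu\hat y/2$. Since $\hat y-y_-=(w-p)\mu$,
$$\hat y^2-y_-^2\le2\hat y(\hat y-y_-)=4\Bigl(1-\frac pw\Bigr)\ell^2\le4\Bigl(\frac wp-1\Bigr)\ell^2.$$

This proves (15), and in both cases $|\ell-y|\le|\xi|$. By Lemma D.1, the right side of (14) is therefore at least
$$(\beta w^2-\gamma-k)h^2+kh'^2-\tfrac k3\,\xi^2\ \ge\ k\bigl(2w^2h^2+h'^2-\tfrac13\xi^2\bigr).$$
Finally, (6) gives $\xi=h'+(w+\beta(w-1))h$. Hence $\xi^2\le(|h'|+2w|h|)^2\le3(h'^2+2w^2h^2)$, and the last display is nonnegative. ∎

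This proves the supercritical item. By (7), $\Phi_t-1$ is a function of $(y_{t-1},y_t,s_t^2)$, and it is at most $y_t^2$. So it is also a potential in FY's exact sense.

### D.2 Proof of the subcritical regime

#### D.2.1 Main argument

The mechanism is the one found by FY. A coordinate gains energy only at high curvature, and it needs many steps to climb there. During the climb the other coordinate must stay low, so its energy decays until it can no longer keep $W_t$ down.

**The energy.** Put $w_\pm=1\pm2\sqrt\beta/(1+\beta)$. Since $w_+w_-=c^2$, we have $w_-<c^2<w_+<2$. Fix $S\in[c^2,w_+)$, and let $\bar w$ be the point of $[c^2,S]$ nearest to $w$. Define
$$\|z\|_w^2=\frac{w_+-c^2}{w_+-\bar w}\,M_{\bar w}(z),\qquad \Theta(w)=\frac{\bar w-w_-}{w_+-\bar w},\qquad E_t=\|z_t\|_{w_t}^2.$$
The first expression in (9) diagonalizes this form:
$$\|z\|_w^2=\frac{w_+-c^2}{4\sqrt\beta}\Bigl[(\mu'-\sqrt\beta\,\mu)^2+\Theta(w)(\mu'+\sqrt\beta\,\mu)^2\Bigr].\tag{16}$$
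So $\|\cdot\|_w$ is a norm, it is nondecreasing in $w$, and $E_t\ge B(z_t)\ge y_t^2$.

**Admissible levels.** For an integer $N\ge1$ and a level $0<q\le\sigma^{N+1}S$, set
$$K(r)=\beta\sup_{0<w\le r}\frac{\Theta(w)}{\Theta(\sigma w)},\qquad \Lambda=(3-\beta)\frac{w_+-c^2}{w_+-S},\qquad J=\Bigl|1-\frac1{\sigma S}\Bigr|+\frac1{\sigma^2S},$$
$$R=\Lambda J^2\max\Bigl\{\frac\beta{S(S-q/\sigma)},\,(1+\beta)^2\Bigr\},\qquad \Delta=\max\Bigl\{\frac q{e\kappa N\sigma^N},\,\frac{q^2K(q)^N}4\Bigr\}.$$
Call $q$ *admissible* if some such $S$ and $N$ satisfy $K(S)<1$ and $R\Delta<1$. Let $W_*$ be the supremum of the admissible levels.

**Proof that $\limsup_tW_t\ge W_*$.** Suppose that $q$ is admissible and that $W_t\le q$ eventually. Consider a late step of coordinate $i$, and let $j$ be the other coordinate.

If $w_{i,t+1}\le S$, Lemma D.4 below gives $E_{i,t+1}\le\rho E_{i,t}$, where $\rho=\max\{1-\kappa\alpha,K(S)\}<1$.

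If $w_{i,t+1}>S$, then (8) gives $w_{i,\tau+1}>q$ for $t-N-1\le\tau\le t$. By (3), $w_{j,\tau+1}\le q$ throughout this window. Fix $\tau\in\{t-1,t\}$ and put $\omega=w_{j,\tau+1}$. The preceding $N$ curvatures of coordinate $j$ lie in $[\sigma^N\omega,q]$. Hence (3) and Lemma D.4 give
$$\begin{aligned}
\lambda_iw_{i,\tau+1}(w_{i,\tau+1}-q)y_{i,\tau}^2&\le\lambda_j\,\omega(q-\omega)\,y_{j,\tau}^2\\
&\le\omega(q-\omega)\max\bigl\{e^{-\kappa N\sigma^N\omega},K(q)^N\bigr\}\,\lambda_jE_{j,\tau-N}\\
&\le\Delta\,\lambda_jE_{j,\tau-N}.
\end{aligned}$$
The last step uses $\omega e^{-a\omega}\le1/(ea)$ for $a>0$, and $\omega(q-\omega)\le q^2/4$. Lemma D.5 now yields
$$\lambda_iE_{i,t+1}\le R\Delta\,\lambda_j\max\{E_{j,t-N},E_{j,t-N-1}\}.$$

The number $\mathcal E=\limsup_t\max_i\lambda_iE_{i,t}$ is finite by Lemma B.2. The two cases show that $\mathcal E\le\max\{\rho,R\Delta\}\,\mathcal E$, so $\mathcal E=0$. Thus $x_t\to0$, and both curvatures eventually exceed $2$. This contradicts $W_t\le q<2$. ∎

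#### D.2.2 Lemmas for the energy

**Lemma D.4 (Decay).** If $w=w_{t+1}\le r\le S$, then $E_{t+1}\le\max\{1-\kappa w,K(r)\}\,E_t$.

*Proof.* If $w\le c^2$, Lemma B.1 gives $E_{t+1}=B(z')\le(1-\kappa w)B(z)\le(1-\kappa w)E_t$. Otherwise, Lemma B.1, (16) and (8) give, in turn,
$$E_{t+1}=\beta\|z\|_w^2\le K(r)\|z\|_{\sigma w}^2\le K(r)E_t.\qquad∎$$

**Lemma D.5 (Reset).** Let $w_{t+1}>S$. If $w_{\tau+1}(w_{\tau+1}-q)y_\tau^2\le U$ for $\tau=t-1$ and $\tau=t$, then $E_{t+1}\le RU$.

*Proof.* Put $Q=q/\sigma<S$ and $X=\sqrt{U/(w(w-Q))}$. Then $|y|\le X$. By (8), $p(p-q)\ge\sigma^2w(w-Q)$, so $|y_-|\le X/\sigma$. The function $|1-1/p|+1/(\sigma p)$ is decreasing and at least $1$. Since $p\ge\sigma S$, (7) gives $\|z\|_\infty\le JX$.

The coefficients of $M_S$ in the second expression of (9) have absolute sum at most $3-\beta$. Hence $\|\cdot\|_S^2\le\Lambda\|\cdot\|_\infty^2$. By (6),
$$z'=\mathcal A(S)z-(w-S)(y+\beta h)\,(1,1)^\top.$$
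Lemma B.1 and the triangle inequality therefore give
$$\sqrt{E_{t+1}}=\|z'\|_S\le J\sqrt{\Lambda U}\;\frac{\sqrt\beta+(1+\beta)(w-S)}{\sqrt{w(w-Q)}}.$$
The denominator has derivative at least $1$ in $w$, so it is at least $\sqrt{S(S-Q)}+(w-S)$. The fraction is thus at most $\max\{\sqrt{\beta/(S(S-Q))},\,1+\beta\}$. ∎

#### D.2.3 The size of the cutoff

**Range.** Take $S=c^2$ and $N=1$. Then $K\equiv\beta$, and $R\Delta\to0$ as $q\to0$. So small levels are admissible, and $0<W_*\le w_+<2$.

**A bound on $K$.** For $w\le c^2$, we have $\Theta(w)/\Theta(\sigma w)=1$. For $c^2<w\le S$, put $r=\max\{\sigma w,c^2\}$. Using $w\le r/\sigma$ and $r-w_-\ge c^2-w_-=w_-(w_+-1)$, we obtain
$$\beta\,\frac{\Theta(w)}{\Theta(\sigma w)}=\beta\,\frac{w-w_-}{r-w_-}\cdot\frac{w_+-r}{w_+-w}\le G(w):=\frac\beta\sigma\Bigl(1+\frac{1-\sigma}{w_+-1}\Bigr)\frac{w_+-\sigma w}{w_+-w}.\tag{17}$$
On $(0,w_+)$, the function $G$ exceeds $\beta$ and increases to infinity.

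**The default parameters.** At $(0.9,0.999)$ we have $\kappa=36.1$, $w_+>1.9986$ and $1-\sigma<0.000501$. Choose $q=1.9$, $S=1.98$ and $N=79$. Bernoulli's inequality gives $\sigma^{80}\ge0.96$, so $q\le\sigma^{N+1}S$.

By (17), $K(S)<0.95$ and $K(q)<0.91$. Also $\Lambda<226$, $J^2<1.001$ and $S-q/\sigma>0.079$, which give $R<1310$. The first entry of $\Delta$ is below $2.6\cdot10^{-4}$, and the second is below $0.91^{79}<6\cdot10^{-4}$. Hence $R\Delta<0.8$, and the level $1.9$ is admissible.

**Comparison with FY's cutoff.** We recall their definition. For $\theta\in(\beta,1)$, let $C(\theta)=c^2$ if $\theta\le G(c^2)$, and let $C(\theta)=G^{-1}(\theta)$ otherwise. Put
$$\theta_0=\min\bigl\{\beta^{3/4},\,\beta+\sqrt{(1-\beta)\nu}\bigr\},\qquad S=C(\sqrt\beta),\qquad Q_0=\min\{\beta_2S,\,C(\theta_0)\},$$
$$J_0=1+2\Bigl(\frac1{\sigma S}-1\Bigr)_++\frac{1-\sigma}{\sigma(\sigma S-Q_0)},\qquad R_0=\Lambda J_0^2\max\Bigl\{\frac\beta{S(S-Q_0)},\,(1+\beta)^2\Bigr\},$$
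$$L=\max\Bigl\{\frac{\log(S/Q_0)}{\log(1/\sigma)}-1,\ \frac{R_0\sigma S}{e\kappa},\ \frac{\log(R_0\beta_2S^2/4)}{\log(1/(\beta_2\theta_0))}\Bigr\}.$$
Their cutoff is $\overline W_{\rm diag}=S\sigma^{L+2}$.

Take this $S$, together with $q=\overline W_{\rm diag}$ and $N=\lfloor L\rfloor+1$. Then $q\le\sigma^{N+1}S$, and the first entry of $L$ gives $q/\sigma\le Q_0$. By (17), $K(S)\le\sqrt\beta$ and $K(q)\le\theta_0$. Our $J$ is the expression for $J_0$ with $Q_0$ replaced by $0$, so $J\le J_0$ and $R\le R_0$. Since $N$ exceeds the other two entries of $L$,
$$R\Delta\le\max\Bigl\{\frac{R_0\sigma S}{e\kappa N},\ \frac{R_0\beta_2S^2}4(\beta_2\theta_0)^N\Bigr\}<1.$$
Thus $\overline W_{\rm diag}$ is admissible, and $W_*\ge\overline W_{\rm diag}$. This completes the proof of Theorem 3.2. ∎
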